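# THE MINIMAX SATURATION LEVEL OF THE CRAMÉR-RAO BOUND FOR HIGHLY OVERCOMPLETE SPARSE BAYESIAN LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Koochakzadeh and Pal showed that the Cramér-Rao Bound (CRB) for the hyper-parameters of Sparse Bayesian Learning can saturate as the number $M$ of measurements grows. This paper determines how far their bounds can be raised at the least favorable support, when the number $N$ of columns satisfies $N/M\to\infty$. Let $K\sim\kappa M$ hyper-parameters equal $p$, let the noise variance be $\sigma^2$, and let the squared column norms be at most a constant $c$. For every complex dictionary whose CRB exists, and almost every column, some support makes the CRB asymptotically at least $(\sigma^2/c+\kappa p)^2$ for a zero element, and some support makes it at least $(p+\sigma^2/c+\kappa p)^2$ for a nonzero element. An explicit dictionary and unbiased estimator attain both values if $\limsup N/M^2<1$. With unrestricted column norms and $N=o(M^2)$, the minimax level for zero elements jumps from $0$ for $\kappa<1$ to $\kappa^2p^2$ for $\kappa>1$. For real data the lower bounds double, and we match them when $M$ is a power of four and $\limsup N/M^2<1/2$.

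*Index Terms*— Sparse Bayesian Learning, Cramér-Rao Bounds, dictionary design, Welch bound, mutually unbiased bases.

## 1. INTRODUCTION

In Sparse Bayesian Learning (SBL) [1, 2], one observes
$$y=Ax+w, \tag{1}$$
where $A=[a_1,\dots,a_N]\in\mathbb F^{M\times N}$ is a dictionary, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $w$ is white Gaussian noise of variance $\sigma^2$. The entries of $x$ are independent Gaussians whose variances $p_1,\dots,p_N$ are unknown hyper-parameters. Only $K$ of these variances are nonzero.

Let $C$ be the CRB matrix for the hyper-parameters [3]. Put $\eta=1$ for complex data and $\eta=1/2$ for real data. Koochakzadeh and Pal [4] proved that $\eta C_{ii}\ge p_i^2$ for nonzero elements, and that $\eta C_{ii}\ge\sigma^4/c^2$ for zero elements when all $\|a_j\|^2=c$. Neither bound accounts for interference from the other active columns. A third bound in [4], for $K\ge M$, does so through a singular value that depends on the dictionary. How much interference is unavoidable if the dictionary is designed as well as possible, but must serve every support?

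We answer this question when $N/M\to\infty$, $K/M\to\kappa\in(0,\infty)$, and the nonzero hyper-parameters equal $p$. For fixed $c$, we show that
$$\inf_{A:\ \|a_j\|^2\le c}\ \ \max_{|S|=K,\ i\notin S}\ \eta\,C_{ii}\ \longrightarrow\ \Big(\frac{\sigma^2}{c}+\kappa p\Big)^2, \tag{2}$$
where $S$ is the support. For nonzero elements the limit is $(p+\sigma^2/c+\kappa p)^2$. If $\kappa>1$, both statements also hold with $c=\infty$. The lower bounds need no further assumption. The matching upper bounds need $\limsup N/M^2<\eta$ and, for real data, that $M$ be a power of four.

The quantity $\sigma^2/c+\kappa p$ is the noise plus interference at the output of a matched filter. When $K<M$, one might expect to remove the interference by projecting out the active columns. We show that with bounded column norms no dictionary permits this on all supports, even if the support is revealed. The reason is geometric. Among any $N\gg M$ vectors in the unit ball, one is close to a combination of $\kappa M$ others whose coefficients have energy at most about $1/\kappa$.

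**Related Work.** The marginalized CRB was derived in [3], and its existence was characterized in [5]. A related floor in direction finding, at high signal-to-noise ratio, is studied in [6]. The recent analysis in [7] concerns stationary points of SBL for Gaussian dictionaries with $N$ proportional to $M$. These works do not optimize the dictionary.

The closest bounds for arbitrary dictionaries come from two other subjects. The user-capacity argument for CDMA [8, 9] yields a support and a zero element with $\eta C_{ii}\ge p^2(K+1-M)^2/M^2$ when $K\ge M$. Volumetric spanners [10] give the same value: by the argument of [11, Theorem 3.6], $K\ge M$ columns of maximal volume represent every other column with coefficient energy at most $M/(K-M+1)$. Both yield an interference term $(\kappa-1)p$, which is void for $\kappa\le1$. By adapting the support to the column, we replace $\kappa-1$ by the sharp value $\kappa$. The Welch bound [12] suggests this constant, but it controls only the matched filter. Our lower bound has to control every linear filter.

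Our proof builds on Maurey's sampling method [13], whose error is of constant order when $K$ is proportional to $M$. The main step is to cancel that error at negligible cost. To do so, we show that every sufficiently large dictionary contains a sub-dictionary with an averaged form of the $\ell_1$-quotient property, which is known for Gaussian matrices [14].

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_0$ for the number of nonzero entries of $u$. The standard basis vectors are $e_j$, and $A_T$ consists of the columns indexed by $T$. We put $\langle u,v\rangle=\operatorname{Re}u^Hv$.

## 2. STATISTICAL MODEL AND WORST-CASE CRB

The measurement $y$ is a centered Gaussian vector, circular in the complex case, with covariance
$$R=\sum_jp_ja_ja_j^H+\sigma^2I,$$
where $\sigma^2>0$ is known. The Fisher information matrix has entries $J_{ij}=\eta|a_i^HR^{-1}a_j|^2$. It is invertible exactly when the matrices $a_ja_j^H$ are linearly independent [5]. We call such a dictionary *admissible*, and put $C=J^{-1}$.

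Write $C(S)$ for the CRB when $p_j=p$ on $S$ and $p_j=0$ elsewhere. The worst-case values for column $i$, as a zero and as a nonzero element, are
$$V_i^{z}=\max_{|S|=K,\ i\notin S}\eta\,C_{ii}(S),\qquad V_i^{nz}=\max_{|S|=K,\ i\in S}\eta\,C_{ii}(S).$$

### 2.1. Review of Two Bounds on the CRB

As in [4], the inequality $C_{ii}\ge1/J_{ii}$ gives
$$\sqrt{\eta\,C_{ii}}\ \ge\ \frac1{a_i^HR^{-1}a_i}=\min_{f^Ha_i=1}f^HRf. \tag{3}$$

In the other direction, let $Q$ be Hermitian with $a_j^HQa_j=\delta_{ij}$ for all $j$. Then $\hat p_i=y^HQy-\sigma^2\operatorname{tr}Q$ is unbiased, and
$$\eta\,C_{ii}\le\eta\operatorname{Var}\hat p_i=\operatorname{tr}(RQRQ). \tag{4}$$

## 3. SATURATION FOR EVERY DICTIONARY

By (3), it suffices to find a column that is a sparse combination of the others with small coefficients. We treat two cases.

(i) *Bounded column norms.* An approximate combination is enough, because the noise hides a small error. Such a combination exists for every $\kappa>0$.

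(ii) *Unrestricted column norms.* The combination must be exact. This is possible for every $\kappa>1$.

### 3.1. A Regular Sub-Dictionary and a Rounding Lemma

We first use an energy-decrement argument to remove directions that are strongly correlated with many columns.

**Lemma 1.** *For $\tau\in(0,1/2]$, put $B=(2/\tau)(4/\tau^4)^{1/\tau^2}$. Let $M\ge B$, $N\ge BM$, and $\|a_j\|\le1$ for all $j$. Then there are an index set $\mathcal I$ of size $n\ge M/\tau$ and a subspace $W$ with $\dim W\le\tau M$ such that*
$$\#\{j\in\mathcal I:\ |f^Ha_j|>\tau\|f\|\}\le\tau n/M\qquad\text{for all }f\perp W. \tag{5}$$

*Proof.* Start with all indices and $W=\{0\}$. After $s$ rounds we maintain
$$n=|\mathcal I|\ge(\tau^4/4)^sN,\qquad\dim W\le s\tau^3M,\qquad\operatorname{dist}(a_j,W)^2\le1-s\tau^2\quad(j\in\mathcal I).$$
The last condition forces $s\le\tau^{-2}$. Hence $n\ge2M/\tau$ and $\dim W\le\tau M$ throughout.

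In a round, put $m=\lceil\tau n/(2M)\rceil$ and $r=\lfloor\tau^3M\rfloor$, so that $\tau^4n/4\le rm\le n/2$. Call a set of $m$ indices in $\mathcal I$ a *cluster* if some unit vector $f\perp W$ has $|f^Ha_j|>\tau$ on the whole set. Choose a maximal family of disjoint clusters.

If the family has at least $r$ members, replace $\mathcal I$ by the union of $r$ of them and add their vectors $f$ to $W$. The squared distance from each retained column to $W$ drops by at least $\tau^2$, so the three conditions persist.

Otherwise, delete the family from $\mathcal I$ and stop. The remaining $n'\ge n/2$ indices contain no cluster. The count in (5) is then at most $m-1\le\tau n'/M$. □

The next lemma sparsifies a vector of small $\ell_1$ norm while preserving some linear constraints. It is an extreme-point argument in the spirit of [15].

**Lemma 2.** *Let $\|a_j\|\le1$ for all $j$, let $z\in\mathbb F^N$ and $m>0$, and let $\Pi$ be an orthogonal projection of rank $r\ge0$. There is $z'$ with $\Pi Az'=\Pi Az$ and*
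$$\|z'\|_0\le m+4r+1,\qquad\|z'-z\|^2\le\frac{2\|z\|_1^2}{m},\qquad\|A(z'-z)\|^2\le\frac{6\|z\|_1^2}{m}.$$

*Proof.* Assume $z\ne0$, and absorb phases into the columns so that $z\ge0$. Put $\vartheta=\|z\|_1/m$. Consider the polytope of real vectors $z'$ with $z_j'=z_j$ where $z_j\ge\vartheta$, with $0\le z_j'\le\vartheta$ elsewhere, and with
$$\sum_jz_j'=\sum_jz_j,\qquad\Pi Az'=\Pi Az.$$
The display contains at most $2r+1$ real equations. On this polytope, $\|z'-z\|^2\le\vartheta\|z'-z\|_1\le2\|z\|_1^2/m$.

Choose $z'$ to minimize $\Psi(z')=\|A(z'-z)\|^2-3\|z'-z\|^2$. Since $\Psi(z')\le\Psi(z)=0$, both norm bounds hold. At most $m$ entries of $z'$ are $\vartheta$ or larger.

Suppose that $k\ge4r+2$ entries lie in $(0,\vartheta)$. The real vectors supported on these entries that satisfy the homogeneous equations form a space of dimension at least $k/2$. The sum of $\|Av\|^2$ over an orthonormal basis of this space is at most $k$. So the space contains a unit vector $v$ with $\|Av\|^2\le2$. We can move from $z'$ in both directions along $v$, and $\Psi$ is strictly concave on that line. This contradicts minimality. □

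### 3.2. Cancelling the Sampling Error

Take $\mathcal I$, $n$ and $W$ from Lemma 1, and let $\gamma\in(0,1)$. Define
$$\Sigma=\gamma I+\frac Mn\sum_{j\in\mathcal I}a_ja_j^H,\qquad b_j=\Sigma^{-1/2}a_j,\qquad F=\frac Mn\sum_{j\in\mathcal I}b_jb_j^H=I-\gamma\Sigma^{-1}.$$
Then $0\preceq F\preceq I$ and $\|b_j\|^2\le1/\gamma$. We measure the cost of synthesizing $\Sigma^{1/2}v$ by the norm
$$\|v\|_*=\min_{z\in\mathbb F^N}\Big\{\frac{\|z\|_1}{\sqrt M}+\|z\|+\|\Sigma^{1/2}v-Az\|\Big\}.$$
It satisfies
$$\Big\|\sum_jz_jb_j\Big\|_*\le\frac{\|z\|_1}{\sqrt M}+\|z\|,\qquad\|v-Fv\|_*\le\sqrt\gamma\,\|v\|,\qquad\|v\|_*\le3\|v\|. \tag{6}$$
The first bound is immediate, and the second follows by taking $z=0$. For the third, write $Fv=\sum_{j\in\mathcal I}z_jb_j$ with $z_j=(M/n)b_j^Hv$. Then $\|z\|^2\le(M/n)\|v\|^2$ and $\|z\|_1\le\sqrt M\|v\|$, and we add the first two bounds.

Let $g$ be a standard Gaussian vector for the real inner product $\langle\cdot,\cdot\rangle$ on $\mathbb F^M$. For any matrix $X$ we have $\mathbb E\langle v,Xg\rangle^2=\|X^Hv\|^2$ and $\mathbb E\|Xg\|^2\le2\|X\|_F^2$. The vector $Fg$ is much cheaper than the last bound in (6) suggests.

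**Lemma 3.** *For every $t\ge1$ there is $\Lambda$, depending only on $t$ and $\gamma$, such that*
$$\mathbb E\|Fg\|_*\le(2/t+\Lambda\sqrt\tau)\sqrt M.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $(\Sigma^{-1/2}W)^\perp$. Let $\Omega=\{1\}$ in the real case and $\Omega=\{1,\sqrt{-1}\}$ in the complex case. For $\alpha=(j,\omega)\in\mathcal I\times\Omega$, put
$$b_\alpha=\omega b_j,\qquad\zeta_\alpha=\langle b_\alpha,\Pi g\rangle,\qquad\rho_{\alpha\beta}=\mathbb E\zeta_\alpha\zeta_\beta=\langle b_\alpha,\Pi b_\beta\rangle.$$
Then $F\Pi g=(M/n)\sum_\alpha\zeta_\alpha b_\alpha$. We replace $\zeta_\alpha$ by
$$\phi_\alpha=t^{-1}e^{-t^2\rho_{\alpha\alpha}/2}\sinh(t\zeta_\alpha).$$
Gaussian integration gives
$$\mathbb E|\phi_\alpha|\le1/t,\qquad\mathbb E\phi_\alpha\zeta_\beta=\rho_{\alpha\beta},\qquad\mathbb E\phi_\alpha\phi_\beta=t^{-2}\sinh(t^2\rho_{\alpha\beta}).$$
Since $|\rho_{\alpha\beta}|\le1/\gamma$, there is $\Lambda_1=\Lambda_1(t,\gamma)$ with
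$$|\mathbb E(\phi_\alpha-\zeta_\alpha)(\phi_\beta-\zeta_\beta)|=|t^{-2}\sinh(t^2\rho_{\alpha\beta})-\rho_{\alpha\beta}|\le\Lambda_1|\rho_{\alpha\beta}|^3.$$
Thus the replacement error $\xi=(M/n)\sum_\alpha(\phi_\alpha-\zeta_\alpha)b_\alpha$ obeys
$$\mathbb E\|\xi\|^2\le4\Lambda_1\frac{M^2}{n^2}\sum_{j,l\in\mathcal I}|b_j^H\Pi b_l|^3\,|b_j^Hb_l|.$$

Fix $j$. We have $b_j^H\Pi b_l=f^Ha_l$, where $f=\Sigma^{-1/2}\Pi b_j$ is orthogonal to $W$ and $\|f\|\le1/\gamma$. By (5), at most $\tau n/M$ indices $l$ have $|b_j^H\Pi b_l|>\tau/\gamma$. Each contributes at most $\gamma^{-4}$ to the sum. By Cauchy–Schwarz and $F\preceq I$, the other indices contribute at most
$$\frac{\tau^2}{\gamma^2}\sum_l|b_j^H\Pi b_l|\,|b_j^Hb_l|\le\frac{\tau^2}{\gamma^3}\,\frac nM.$$
Summing over $j$ gives $\mathbb E\|\xi\|^2\le8\Lambda_1\gamma^{-4}\tau M$.

Now put $z_j=(M/n)\sum_\omega\omega\,\phi_{(j,\omega)}$, so that
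$$Fg=\sum_{j\in\mathcal I}z_jb_j-\xi+F(I-\Pi)g.$$
Here $\mathbb E\|z\|_1\le2M/t$ and $\mathbb E\|z\|^2\le2\sinh(t^2/\gamma)\,\tau M$. Also $\mathbb E\|F(I-\Pi)g\|^2\le2\dim W\le2\tau M$. Applying (6) to the three terms proves the lemma. □

We now represent a column using mostly randomly drawn columns. The parameter $d$ will be needed for exact representations; the choice $d=M$ is always allowed.

**Proposition 1.** *For every $\epsilon\in(0,1)$ there is $B=B(\epsilon)$ with the following property. Let $M\ge B$ and $N\ge BM$, and let $k$ be an integer with $\epsilon M\le k\le M/\epsilon$. Suppose that all columns have norm at most $1$ and lie within distance $1/B$ of a subspace of dimension $d$.*

*Then there are a set $\mathcal I$ with $|\mathcal I|\ge M/\epsilon$ and an index $i\in\mathcal I$ such that the following holds with probability at least $3/4$, for independent uniform draws $j_1,\dots,j_k$ from $\mathcal I$. Some $u\in\mathbb F^N$ has at most $\epsilon M$ nonzero entries outside $\{j_1,\dots,j_k\}$ and satisfies*
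$$\|u\|\le\sqrt{d/k}+\epsilon,\qquad|u_i|\le\epsilon,\qquad\|a_i-Au\|\le\epsilon.$$

*Proof.* We use parameters $\gamma,s,t,\tau$, which are fixed in Step 4 and depend only on $\epsilon$. Take $B\ge1/\gamma$ large enough for Lemma 1, and use the notation above.

*Step 1: sampling.* We have $F\preceq I$ and $F\preceq\gamma^{-1}(M/n)\sum_{j\in\mathcal I}a_ja_j^H$. Using the first inequality on the given subspace and the second on its orthogonal complement gives $\operatorname{tr}F\le d+\gamma M$. The average of $\|b_j\|^2$ over $\mathcal I$ is $\operatorname{tr}F/M$. Hence some $i\in\mathcal I$ has
$$\|b_i\|^2\le\min\{1,\ d/M+\gamma\}.$$
Put $h_j=\sqrt M\,b_j^Hb_i$. Then
$$Fb_i=\frac{\sqrt M}n\sum_{j\in\mathcal I}h_jb_j,\qquad\frac1n\sum_{j\in\mathcal I}|h_j|^2\le\|b_i\|^2.$$
Let $\tilde h_j=h_j$ if $|h_j|\le\gamma^{-1/2}$, and $\tilde h_j=0$ otherwise. Define
$$u^0=\frac{\sqrt M}k\sum_{l=1}^k\tilde h_{j_l}e_{j_l},\qquad v=\sum_ju^0_jb_j.$$
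The discarded coefficient vector $(\sqrt M/n)(h-\tilde h)$ has $\ell_1$ norm at most $\sqrt{\gamma M}$ and Euclidean norm at most $\sqrt\tau$. By (6),
$$\|b_i-\mathbb Ev\|_*\le2\sqrt\gamma+\sqrt\tau. \tag{7}$$

*Step 2: size of the coefficients.* Expand
$$\|u^0\|^2=\frac M{k^2}\sum_{l,l'}|\tilde h_{j_l}|^2\,\mathbf 1\{j_l=j_{l'}\}.$$
The part with $l=l'$ has mean at most $d/k+\gamma/\epsilon$ and variance at most $M^2/(\gamma k^3)$. The remaining part is nonnegative and has mean at most $M/n\le\tau$. Therefore
$$\mathbb E\big(\|u^0\|^2-d/k\big)_+\le\frac\gamma\epsilon+\frac1{\sqrt{\epsilon^3\gamma M}}+\tau,\qquad\mathbb E|u_i^0|\le\frac{\sqrt M}{n\sqrt\gamma}\le\frac\tau{\sqrt\gamma}. \tag{8}$$

*Step 3: cost of the sampling error.* We use two standard facts [16], valid for any norm. First, independent random vectors $X_l$ satisfy
$$\mathbb E\Big\|\sum_l(X_l-\mathbb EX_l)\Big\|_*\le\sqrt{2\pi}\ \mathbb E\Big\|\sum_lg_lX_l\Big\|_*,$$
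where the $g_l$ are independent real standard Gaussians. Second, the expected norm of a centered Gaussian vector is monotone in its real covariance.

Let $\hat F=(M/k)\sum_lb_{j_l}b_{j_l}^H$. Apply the first fact, and then the second conditionally on the draws. Since $|\tilde h_j|^2\le1/\gamma$, this gives
$$\mathbb E\|v-\mathbb Ev\|_*\le\sqrt{\frac{2\pi}{\gamma k}}\ \mathbb E\|\hat F^{1/2}g\|_*. \tag{9}$$
We have $\mathbb E\hat F=F$ and
$$\mathbb E\operatorname{tr}\hat F^2\le\operatorname{tr}F^2+\frac{M^2}k\,\mathbb E\|b_{j_1}\|^4\le\frac{2M}{\epsilon\gamma}.$$
Write $\hat F^{1/2}=H_1+H_2$, where $H_1$ is the spectral part on which the eigenvalues of $\hat F$ are at most $1/s$. Then
$$\hat F^{1/2}=F(F+sI)^{-1}H_1+s(F+sI)^{-1}H_1+H_2.$$
Since $\|(F+sI)^{-1}H_1\|\le s^{-3/2}$, monotonicity in the covariance shows that the first term contributes at most $s^{-3/2}\,\mathbb E\|Fg\|_*$ to $\mathbb E\|\hat F^{1/2}g\|_*$. The other two terms satisfy
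$$\mathbb E\|s(F+sI)^{-1}H_1\|_F^2\le s^2\operatorname{tr}\big(F(F+sI)^{-2}\big)\le\frac{sM}4,\qquad\mathbb E\|H_2\|_F^2\le s\,\mathbb E\operatorname{tr}\hat F^2.$$
By (6), together they contribute at most $9\sqrt{sM/(\epsilon\gamma)}$. Combining this with (7), (9) and Lemma 3, we obtain
$$\mathbb E\|b_i-v\|_*\le2\sqrt\gamma+\sqrt\tau+\sqrt{\frac{2\pi}{\epsilon\gamma}}\left(9\sqrt{\frac s{\epsilon\gamma}}+\frac{2/t+\Lambda\sqrt\tau}{s^{3/2}}\right). \tag{10}$$

*Step 4: correction.* Choose $\gamma$ small, then $s$ small, then $t$ large, then $\tau\le\epsilon$ small, and finally $B$ large. In this order, the right sides of (8) and (10) can be made arbitrarily small. Put $\theta=\epsilon^{3/2}/10$. By Markov's inequality, with probability at least $3/4$,
$$\|u^0\|\le\sqrt{d/k}+\epsilon/2,\qquad|u_i^0|\le\epsilon/2,\qquad\|b_i-v\|_*\le\theta.$$
The last inequality provides $z$ with
$$\|z\|_1\le\theta\sqrt M,\qquad\|z\|\le\theta,\qquad\|a_i-Au^0-Az\|\le\theta.$$
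Apply Lemma 2 with $r=0$ and $m=\epsilon M/2$. The resulting $z'$ has at most $\epsilon M$ nonzero entries. Both $\|z'\|$ and $\|a_i-Au^0-Az'\|$ are at most $5\theta/\sqrt\epsilon=\epsilon/2$. Take $u=u^0+z'$. □

### 3.3. Approximate and Exact Sparse Representations

**Theorem 1.** *For all $\kappa,\epsilon>0$ there is $B$ with the following property. If $M\ge B$ and $N\ge BM$, then every $A\in\mathbb F^{M\times N}$ has an index $i$ and a vector $u$ such that*
$$u_i=0,\qquad\|u\|_0\le\kappa M,\qquad\|u\|^2\le\frac1\kappa+\epsilon,\qquad\|a_i-Au\|\le\epsilon\max_j\|a_j\|.$$
*If $\kappa>1$, one can in addition require $a_i=Au$.*

*Proof.* A small entry $u_i$ can always be removed by passing to $(u-u_ie_i)/(1-u_i)$, which divides the residual by $1-u_i$. The first assertion therefore follows from Proposition 1 after scaling $A$. We use a sufficiently small accuracy $\delta$, with $d=M$ and $k=\lfloor(\kappa-\delta)M\rfloor$.

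Now let $\kappa>1$. Fix a small $\delta\le1/\kappa$ such that $\beta:=\kappa-1-13\delta\ge\delta$.

*Step 1: coordinates.* We may assume that the columns span $\mathbb F^M$. Otherwise, append a basis of a complement of their span; the new columns occur in no linear relation.

Exact relations are preserved by invertible linear maps. Following [17], maximize $\det\sum_j\lambda_ja_ja_j^H$ over $\lambda_j\ge0$ with $\sum_j\lambda_j=M$, and change coordinates so that
$$\sum_j\lambda_ja_ja_j^H=I. \tag{11}$$
The optimality conditions give $\|a_j\|\le1$, with equality when $\lambda_j>0$. In particular, $\lambda_j\le1$.

*Step 2: effective dimension.* Let $D(b)$ be the least dimension of a subspace that has at least $bM$ columns within distance $1/b$. This is nondecreasing in $b$. With $B(\cdot)$ from Proposition 1, define
$$B_0=2/\delta,\qquad s_t=(2B_t)^{-1/\delta},\qquad\epsilon_t=\delta^2s_t/6,\qquad B_{t+1}=\max\{B_t,B(\epsilon_t)\}.$$
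Take $B=B_{\lceil1/\delta\rceil}$. Since $0\le D\le M$, some $t<\lceil1/\delta\rceil$ satisfies
$$d:=D(B_{t+1})\le D(B_t)+\delta M.$$
Apply Proposition 1 to the columns that witness $D(B_{t+1})$, with accuracy $\epsilon_t$ and $k=d+\lceil\beta M\rceil$. Note that $d/k\le1/(1+\beta)$.

*Step 3: an almost spanning set.* Scan the first $D(B_t)$ draws. Keep a column if its distance from the span of those already kept exceeds $1/B_t$. That span has dimension less than $D(B_t)$, so each draw is rejected with conditional probability at most $B_tM/|\mathcal I|\le B_t\epsilon_t\le\delta/4$.

With probability at least $3/4$, at most $\delta M$ of these draws are rejected. Fix an outcome for which this event and the conclusion of Proposition 1 both hold. At least $d-2\delta M$ columns have been kept.

If a subspace $U$ has dimension less than $(1-\delta)M$, then (11) gives $\sum_j\lambda_j\operatorname{dist}(a_j,U)^2>\delta M$. So some column is at distance more than $\sqrt\delta\ge1/B_t$ from $U$. As in [18], add such columns to the kept ones until there are at least $(1-\delta)M$. This adds at most $M-d+2\delta M$ columns.

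The resulting matrix $G$ has $\det(G^HG)\ge B_t^{-2M}$ and $\operatorname{tr}(G^HG)\le M$. Fewer than $\delta M$ of its singular values are below $s_t$. Otherwise, bounding each remaining eigenvalue $\mu$ of $G^HG$ by $e^\mu$ would give
$$\det(G^HG)\le s_t^{2\delta M}e^M<B_t^{-2M}.$$
Hence there is a subspace $U$ of codimension at most $2\delta M$ in which every vector $v$ is a combination of the columns of $G$ with coefficient norm at most $\|v\|/s_t$.

*Step 4: removing the residual.* Let $u$ be the vector from Proposition 1, and put $\xi=a_i-Au$, so that $\|\xi\|\le\epsilon_t$. Set $z_j=\lambda_ja_j^H\xi$. By (11),
$$Az=\xi,\qquad\|z\|\le\epsilon_t,\qquad\|z\|_1\le\epsilon_t\sqrt M.$$
Apply Lemma 2 with $m=\delta M$ and the projection onto $U^\perp$. We obtain $z'$ with $\|z'\|_0\le9\delta M+1$ and $\xi-Az'\in U$. Both $\|z'\|$ and $\|\xi-Az'\|$ are at most $3\epsilon_t/\sqrt\delta$. By Step 3, $\xi-Az'=Az''$ for some $z''$ supported on the columns of $G$, with
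$$\|z'\|+\|z''\|\le\frac{6\epsilon_t}{s_t\sqrt\delta}\le\delta.$$

Thus $a_i=A(u+z'+z'')$. This coefficient vector has norm at most $(\kappa-13\delta)^{-1/2}+2\delta$, and its $i$th entry has modulus at most $2\delta$. Its support has size at most
$$k+\epsilon_tM+(M-d+2\delta M)+(9\delta M+1)\le(1+\beta+12\delta)M+2\le\kappa M.$$
Removing the $i$th entry completes the proof, provided $\delta$ is small enough. □

**Remark 1.** *The constant $1/\kappa$ is optimal. The unit-norm dictionaries of Section 4.1 have inner products of modulus at most $(1+o(1))/\sqrt M$. For them, $u_i=0$ and $\|u\|_0\le\kappa M$ imply $|a_i^HAu|\le(1+o(1))\sqrt\kappa\,\|u\|$.*

### 3.4. Lower Bounds for Zero and Nonzero Elements

From now on, write
$$\nu=\frac{\sigma^2}c+\kappa p,$$
where $c=\infty$ means that the column norms are unrestricted.

**Theorem 2.** *Fix $\kappa,p,\sigma,\epsilon>0$ and $c\in(0,\infty]$. If $c=\infty$, assume $\kappa>1$. There is $B$ such that the following holds whenever $M\ge B$ and $\kappa M\le K<N$. For every admissible dictionary with all $\|a_j\|^2\le c$, all but at most $BM$ indices $i$ satisfy*
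$$V_i^z\ge\nu^2-\epsilon,\qquad V_i^{nz}\ge(p+\nu)^2-\epsilon. \tag{12}$$

*Proof.* Choose $\kappa'<\kappa$ close to $\kappa$, with $\kappa'>1$ if $c=\infty$, and choose $\delta>0$ small. Let $B$ be at least $1/(\kappa-\kappa')$ and at least the constant of Theorem 1 for $(\kappa',\delta)$.

Suppose that more than $BM$ indices violate (12). Apply Theorem 1 to those columns alone. We obtain a violating index $i$ and a vector $u$ whose support $T$ avoids $i$ and has size at most $K-1$.

Let $S\supseteq T$ and $f^Ha_i=1$. Then
$$f^HRf\ge p_i+\sigma^2\|f\|^2+p\|A_T^Hf\|^2,$$
$$1\le\|u\|\,\|A_T^Hf\|+\|f\|\,\|a_i-Au\|.$$
If $c=\infty$, the residual vanishes, and we put $\delta'=0$. If $c<\infty$, then $\|f\|^2\ge1/c$. Moreover, either $\sigma^2\|f\|^2\ge\nu$, or $\|f\|\,\|a_i-Au\|\le\delta':=\delta\sqrt{c\nu}/\sigma$. In every case,
$$f^HRf\ge p_i+\min\Big\{\nu,\ \frac{\sigma^2}c+\frac{p(1-\delta')^2}{1/\kappa'+\delta}\Big\}.$$
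The minimum tends to $\nu$ as $\kappa'\to\kappa$ and $\delta\to0$.

We can extend $T$ to a support of size $K$ that omits $i$, and also to one that contains $i$. By (3), the index $i$ satisfies (12), which is a contradiction. □

**Remark 2.** *The proof bounds $1/J_{ii}$ from below. The conclusion therefore persists when every hyper-parameter other than $p_i$ is known.*

## 4. DICTIONARIES THAT ATTAIN THE BOUNDS

### 4.1. An Explicit Dictionary and Estimator

Orthonormal bases of $\mathbb F^q$ are *mutually unbiased* if $|v^Hv'|^2=1/q$ for any two vectors from different bases. There are $q+1$ such bases of $\mathbb C^q$ when $q$ is a prime power [19]. There are $q/2+1$ such bases of $\mathbb R^q$ when $q$ is a power of four [20].

We leave a few vectors of each basis out of the dictionary and use them to measure the interference. This adapts the reconstruction of a matrix from mutually unbiased measurements in [19].

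**Theorem 3.** *Suppose that $\mathbb F^q$, with $q\le M$, has $\ell$ mutually unbiased bases. Let $1\le m<q$, $N\le\ell(q-m)$ and $0<c<\infty$. There are an admissible dictionary with all $\|a_j\|^2=c$ and an unbiased estimator such that*
$$\eta\,C_{ii}\le\eta\operatorname{Var}\hat p_i\le\Big(p_i+\frac{\sigma^2}c+\frac{Kp}q\Big)^2+\frac1{m^2}\Big(\frac{\sigma^2\sqrt M}c+p\sqrt{K+\frac{K^2}q}\Big)^2 \tag{13}$$
*for every $i$ and every hyper-parameter vector in $[0,p]^N$ with at most $K$ nonzero entries.*

*Proof.* Embed $\mathbb F^q$ in $\mathbb F^M$ and reserve $m$ vectors from each basis. Choose $v_1,\dots,v_N$ among the other vectors, and put $a_j=\sqrt c\,v_j$. Let $D_i$ project onto the span of the reserved vectors in the basis containing $v_i$. Define
$$Q_i=\frac1c\Big(v_iv_i^H-\frac1mD_i\Big),\qquad\hat p_i=y^HQ_iy.$$
If $v_j$ lies in the same basis as $v_i$, then $a_j^HQ_ia_j=\delta_{ij}$. Otherwise, $a_j^HQ_ia_j=1/q-1/q=0$. So the dictionary is admissible. Since $\operatorname{tr}Q_i=0$, the estimator is unbiased and (4) applies.

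With $R'=R/c$,
$$\operatorname{tr}(RQ_iRQ_i)=(v_i^HR'v_i)^2-\frac2m\|D_iR'v_i\|^2+\frac1{m^2}\|D_iR'D_i\|_F^2.$$
Drop the negative term, and use
$$v_i^HR'v_i\le p_i+\frac{\sigma^2}c+\frac{Kp}q,\qquad\|D_iR'D_i\|_F\le\|R'\|_F\le\frac{\sigma^2\sqrt M}c+p\sqrt{K+\frac{K^2}q}.\qquad\square$$

### 4.2. The Minimax Saturation Level

**Theorem 4.** *Fix $\kappa,p,\sigma>0$ and $c\in(0,\infty]$, with $\kappa>1$ if $c=\infty$. Let $M\to\infty$ with*
$$K/M\to\kappa,\qquad N/M\to\infty,\qquad\limsup N/M^2<\eta.$$
*In the real case, let $M$ run through powers of four. Then, over admissible dictionaries with all $\|a_j\|^2\le c$,*
$$\inf_A\max_iV_i^z\to\Big(\frac{\sigma^2}c+\kappa p\Big)^2,\qquad\inf_A\max_iV_i^{nz}\to\Big(p+\frac{\sigma^2}c+\kappa p\Big)^2.$$
*One sequence of dictionaries and unbiased estimators attains both limits, with the variance in place of the CRB.*

*Proof.* For the lower bounds, apply Theorem 2 with $\kappa$ slightly decreased. Eventually $N>BM$, so some index satisfies (12).

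For the upper bounds, let $q$ be the largest prime not exceeding $M$ in the complex case, and let $q=M$ in the real case. Then $q/M\to1$. With $m=\lceil M^{3/4}\rceil$, Theorem 3 allows $(\eta-o(1))M^2$ columns, and the last term of (13) is $O(M^{-1/2})$. If the norms are unrestricted, use columns of squared norm $M$. □

**Remark 3.** *Take $\sigma=0.05$, $p=c=1$ and $\kappa=1/4$. The zero-element bound of [4] on $\eta C_{ii}$ is $6.25\times10^{-6}$. The minimax level is $0.2525^2\approx6.4\times10^{-2}$, about $10^4$ times larger. A typical support does not reveal this gap through (3). For an i.i.d. dictionary and a fixed support, the right side of (3) for a zero element tends to the positive solution of $\nu_0=\sigma^2/c+\kappa p\,\nu_0/(p+\nu_0)$ [8]. Here $\nu_0^2\approx1.1\times10^{-5}$.*

### 4.3. Unrestricted Column Norms and $K<M$

The case $c=\infty$ of Theorem 2 does not extend to $\kappa<1$.

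**Proposition 2.** *If $1\le K<M$ and $K<N\le(M-K)^2/2$, then, over all admissible dictionaries,*
$$\inf_A\max_iV_i^z=0,\qquad\inf_A\max_iV_i^{nz}=p^2.$$

*Proof.* Draw $A$ with independent standard Gaussian entries. Given $S$ and $i$, put $T=S\setminus\{i\}$. Project the columns outside $T$ onto the orthogonal complement of the range of $A_T$.

Conditionally on $A_T$, these projections are independent Gaussians in a space of dimension at least $M-K$. The Hermitian matrices on that space have real dimension at least $N$ and are spanned by outer products. So the outer products of the projections are almost surely linearly independent. Hence there is a Hermitian $Q$ with $QA_T=0$ and $a_j^HQa_j=\delta_{ij}$ for all $j$.

Fix an $A$ for which this holds for all the finitely many pairs $(S,i)$. It is admissible. For the dictionary $\lambda A$, use $Q/\lambda^2$ in (4). Then
$$RQ/\lambda^2=p_ia_ia_i^HQ+\sigma^2Q/\lambda^2,$$
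so the bound in (4) tends to $p_i^2$ as $\lambda\to\infty$. The reverse inequality $\eta C_{ii}\ge p_i^2$ follows from (3). □

**Remark 4.** *Suppose that the norms are unrestricted, $N/M\to\infty$ and $N=o(M^2)$. Over either field, the minimax level for zero elements is $0$ for every $\kappa<1$, and asymptotically at least $\kappa^2p^2$ for every $\kappa>1$. Saturation thus begins with a jump, which the earlier value $(\kappa-1)^2p^2$ does not show. No condition on singular values, such as that of [4, Proposition 1], is needed.*

## 5. CONCLUSION

For highly overcomplete dictionaries with bounded column norms, the saturation bounds of [4] can be raised by the full matched-filter interference $\kappa p$ at the least favorable support. The same is true for unrestricted norms when $\kappa>1$. In the range of Theorem 4 no further improvement is possible, because an explicit unbiased estimator attains the new bounds.

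The lower bounds are asymptotic. The constant $B$ produced by the proof is very large, so they do not cover small ratios such as $N=4M$, used in the experiments of [4]. Two questions remain open: how fast the column norms must grow to avoid saturation when $\kappa<1$, and what the minimax level is at $\kappa=1$ with unrestricted norms.
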